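\documentclass[oneside,letterpaper]{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exam}[thm]{Example}
\newtheorem{sas}[thm]{Standing Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\UU}{\mathbb U}
\newcommand{\FF}{\mathcal F}
\newcommand{\GG}{\mathcal G}
\newcommand{\DD}{\mathcal D}
\newcommand{\MM}{\mathcal M}
\newcommand{\KK}{\mathcal K}
\newcommand{\BB}{\mathcal B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\EN}{\mathcal E}
\newcommand{\fU}{\mathfrak U}
\newcommand{\fV}{\mathfrak V}
\newcommand{\linf}{\mathbb L^\infty}
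\newcommand{\eps}{\varepsilon}
\newcommand{\hc}{\hat c}
\newcommand{\hq}{\hat{\QQ}}
\newcommand{\scl}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf 1_{#1}}

\begin{document}

\title[Consumption with random endowment]{A short proof of the duality theorem
for optimal consumption with bounded random endowment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the Karatzas--\v Zitkovi\'c duality theorem for optimal
consumption in a cone-constrained semimartingale market. The hypotheses are the
original ones: an equivalent supermartingale measure, a bounded endowment, a
reasonably elastic utility and a finite value. A Riemann-sum argument identifies
the dual objective as a convex conjugate, the minimax theorem yields a dual
solution, and this solution forces primal maximizing sequences to converge.
Several clauses of the original statement are false, among them the
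differentiability of the primal value function. We refute these by examples and
prove corrected versions. In particular, attainment of the primal supremum is
proved under a closedness condition, automatic for polyhedral cones, which cannot
be dropped.
\end{abstract}

\maketitle

\section{Introduction}

An investor whose future income cannot be hedged must decide how much to consume
and how to invest the remainder. Merton \cite{Mer71} studied consumption and
investment in continuous time by dynamic programming. For incomplete markets,
convex duality was developed by Karatzas, Lehoczky, Shreve and Xu \cite{KLSX91},
among others, and was carried to semimartingale models by Kramkov and
Schachermayer \cite{KS99,KS03}. Cvitani\'c, Schachermayer and Wang \cite{CSW01}
allowed for a bounded random endowment by posing the dual problem over
finitely-additive measures. Karatzas and \v Zitkovi\'c \cite{KZ} then added
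intermediate consumption, random preferences and cone constraints. They attach a
supermartingale $Y^\QQ$ to each finitely-additive measure $\QQ$ in the dual
domain, and express the optimal consumption through it. Their Theorem 3.10 is
our subject; all references to \cite{KZ} are to the arXiv text.

The proof in \cite{KZ} constructs the dual solution from convex combinations of
supermartingales, and matches their Fatou limit with a weak$^*$ cluster point.
It obtains conjugacy from a sequence of truncated minimax problems, and the
primal solution from two variational computations. Later work offers other
routes. \v Zitkovi\'c \cite{Z05} works with finitely-additive measures on
$[0,T]\times\Omega$ and \emph{defines} the dual objective as a conjugate. For
terminal wealth, Larsen and \v Zitkovi\'c \cite{LZ13} combine this device with a
minimax argument whose compact set lies on the dual side; see also
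\cite[Lemma 2.4]{LSZ20}. These are the closest predecessors of our proof.
Hugonnier and Kramkov \cite{HK04} and Mostovyi \cite{M17} treat unconstrained
markets with a different dual problem, which they reduce to the abstract
theorems of \cite{KS99} and \cite{M15}. Those theorems rest in turn on
Koml\'os-type compactness, uniform integrability and truncated minimax problems.

We keep the dual problem of \cite{KZ} and argue in three steps.
\begin{enumerate}
\item A Riemann sum shows that $Y^\QQ$ is the density of the regular part of the
functional that $\QQ$ induces on consumption plans. The dual objective of
\cite{KZ} is therefore a convex conjugate.
\item One application of the minimax theorem gives conjugacy of the value
functions and a dual solution.
\item The gap in Fenchel's inequality at the dual solution tends to zero along
any primal maximizing sequence, so that sequence converges. This yields the
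primal solution, the differentiability of the dual value function and the
formula for its derivative, all at once.
\end{enumerate}
The financial input is the superhedging theorem, on which \cite{KZ,Z05,M17} also
rely. Beyond it, we use no Koml\'os-type lemma, Fatou convergence of processes,
bipolar theorem, criterion for uniform integrability, or differentiation under
the integral sign. Asymptotic elasticity enters through a single inequality. No
result on utility maximization is quoted in the proof.

Step 2 is the argument of \cite{LZ13}. That the conjugate of an integral
functional on $\linf$ is computed from regular parts goes back to Rockafellar
\cite{R71}. Convergence of optimizing sequences through a vanishing Fenchel gap
is familiar from entropy minimization \cite{CM12}; compare also \cite{BC11}. The
role of sublinear growth of the value function comes from \cite{KS03}. Our
contribution is the elementary Lemma \ref{riemann}, which makes these ideas
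available for the processes $Y^\QQ$, and their combination in Proposition
\ref{gap}.

The theorem cannot be proved exactly as printed. Larsen, Soner and \v Zitkovi\'c
\cite{LSZ20} showed that the primal value function need not be differentiable;
see also the erratum \cite{CSW17}. The range of one supremum and the limits of
the derivatives need correction too. Finally, the superhedging theorem has a
closedness hypothesis that a closed convex cone can violate \cite{CWZ11,CS11},
and then an optimal portfolio may fail to exist. Each assertion of
\cite[Theorem 3.10]{KZ} is either proved below under the original hypotheses, or
refuted and replaced. Remark \ref{changes} lists the differences.

Section \ref{model} describes the market, Section \ref{problem} states the
theorem, and Section \ref{examples} contains the counterexamples. The proof is
in Appendix \ref{proof}. Appendix \ref{cones} is needed only for cones that
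violate the closedness hypothesis.

\section{The model}\label{model}

\subsection{The financial market}
Let $(\Omega,\FF,(\FF_t)_{t\in[0,T]},\PP)$ satisfy the usual conditions, with
$\FF_0$ trivial. Discounted prices form an $\R^d$-valued semimartingale $S$, and
$\KK\subseteq\R^d$ is a closed convex cone. An {\bf admissible portfolio} is a
predictable, $S$-integrable, $\KK$-valued process $H$ whose gains process
$H\cdot S$ is bounded below by a constant. Let $\MM$ be the set of probability
measures equivalent to $\PP$ under which all these gains processes are
supermartingales. We assume $\MM\ne\emptyset$. The endowment enters only through
its total $\EN_T\in\linf_+(\FF_T)$.

Fix a probability measure $\mu$ on $[0,T]$ without atoms in $[0,T)$. Put
$\nu\triangleq\mu\otimes\PP$ and write $\nu(f)$ for $\int f\,d\nu$. A
{\bf consumption plan} is a progressively measurable process $c$ with values in
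$[0,\infty]$. Its total is
\[
\bar c\triangleq\int_{[0,T]}c_t\,\mu(dt).
\]
For $x\in\R$, the set $\cA(x)$ of plans {\bf financed} by $x$ consists of those
$c$ for which $\bar c\le x+\EN_T+(H\cdot S)_T$ a.s., for some admissible $H$.

\subsection{The dual domain}
Let $\DD$ be the weak$^*$ closure of $\MM$ in $(\linf)^*$. It is a convex set of
finitely-additive probabilities, and it is compact by Alaoglu's theorem.

For $\QQ\in\DD$, let $L_t$ be the density of the regular (countably-additive)
part of $\QQ|_{\FF_t}$. We use two properties of the Yosida--Hewitt
decomposition \cite{YH52}.
\begin{itemize}
\item[(R1)] $L_t$ is the largest nonnegative $\FF_t$-measurable variable such
that $\EE[L_tf]\le\scl{\QQ}{f}$ for all $f\in\linf_+(\FF_t)$.
\item[(R2)] For every $\eps>0$ there is $A\in\FF_t$ with $\PP(A)\ge1-\eps$ and
$\QQ(A)=\EE[L_t\ind A]$.
\end{itemize}
The maximality in (R1) gives $\EE[L_t|\FF_s]\le L_s$ for $s\le t$. Thus $L$ is a
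supermartingale, and $m(t)\triangleq\EE[L_t]\le1$ is nonincreasing. As in
\cite{KZ}, set
\[
Y^\QQ_t\triangleq\lim_{q\downarrow t,\ q\text{ rational}}L_q\quad(t<T),
\qquad Y^\QQ_T\triangleq L_T .
\]
By the usual regularization theorem (see \cite[Section 1.3]{KS91}), $Y^\QQ$ is a
right-continuous supermartingale with $Y^\QQ_t\le L_t$ a.s., and
$\EE[Y^\QQ_t]=m(t+)$ for $t<T$. The discontinuities of $m$ in $[0,T)$ form a
$\mu$-null set, so
\begin{equation}\label{mass}
\nu(Y^\QQ)=\int m\,d\mu\le1 .
\end{equation}

\subsection{The price of a consumption plan}
Define
\[
p(c)\triangleq\sup_{\QQ\in\MM}\EE_\QQ[\bar c-\EN_T],\qquad
x_0\triangleq p(0)=-\min_{\QQ\in\DD}\scl{\QQ}{\EN_T}\le0 .
\]
The functional $p$ is convex and nondecreasing, and $p(c+z)=p(c)+z$ for constants
$z\ge0$. If $p(c)<\infty$, then $c<\infty$ $\nu$-a.e. Density of $\MM$ in $\DD$
and Fatou's lemma give, respectively,
\begin{align}
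p(c)&=\max_{\QQ\in\DD}\scl{\QQ}{\bar c-\EN_T}&&\text{if $c$ is bounded},
\label{pmax}\\
p(c)&\le\liminf_np(c_n)&&\text{if $c_n\to c$ $\nu$-a.e.}\label{pfatou}
\end{align}

We quote the superhedging theorem of F\"ollmer and Kramkov
\cite[Section 4]{FK97} in its form for cones.

\begin{thm}\label{FK}
Let $\GG$ be a cone of stochastic integrals with respect to $S$, each locally
bounded below. Assume that
\begin{itemize}
\item[(a)] $h\cdot X+(1-h)\cdot X'\in\GG$ for all $X,X'\in\GG$ and all
predictable $h$ with $0\le h\le1$;
\item[(b)] $\GG$ contains each of its limits in the semimartingale topology that
is locally bounded below;
\item[(c)] the set $\MM(\GG)$ of equivalent probabilities under which every
element of $\GG$ is a local supermartingale is nonempty.
\end{itemize}
If $f$ is $\FF_T$-measurable and bounded below, and $\EE_\QQ[f]\le x$ for all
$\QQ\in\MM(\GG)$, then $x+X_T\ge f$ for some $X\in\GG$ that is bounded below.
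\end{thm}

Let $\cS$ be the set of integrals of $\KK$-valued integrands that are locally
bounded below. It satisfies (a), and $\MM(\cS)=\MM$. We say that
{\bf condition (C)} holds if $\cS$ satisfies (b). This is so for every $S$ when
$\KK$ is polyhedral, in particular when $\KK=\R^d$. It is also so for every $\KK$
in an It\^o model with invertible volatility \cite{CWZ11,CS11}. We assume (C)
only where we say so.

\begin{prop}\label{hedge}
For every plan $c$ and every $x\in\R$,
\[
p(c)<x\ \Longrightarrow\ c\in\cA(x)\ \Longrightarrow\ p(c)\le x .
\]
Under {\rm(C)}, $c\in\cA(x)$ if and only if $p(c)\le x$.
\end{prop}

\begin{proof}
The second implication is the supermartingale property. Under (C), its converse
is Theorem \ref{FK} with $\GG=\cS$ and $f=\bar c-\EN_T$. The first implication
without (C) is proved in Appendix \ref{cones}.
\end{proof}

\section{The optimization problem}\label{problem}

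\subsection{The preference structure}
We suppress the arguments $(t,\omega)$ of random fields. A prime denotes
differentiation in the remaining variable.

\begin{defn}\label{utility}
A {\bf reasonably elastic utility random field} is a map
$U:[0,T]\times\Omega\times(0,\infty)\to\R$ with the following properties, up to
a $\nu$-null set.
\begin{itemize}
\item[(a)] $z\mapsto U(z)$ is strictly concave, increasing and $C^1$, with
$U'(0+)=\infty$ and $U'(\infty)=0$.
\item[(b)] For each $z>0$, the process $U(z)$ is bounded and progressively
measurable.
\item[(c)] There are constants $a>0$ and $\gamma\in(0,1)$ such that
$zU'(z)\le\gamma U(z)$ for all $z\ge a$.
\end{itemize}
\end{defn}

Every field allowed by \cite[Definition 3.1]{KZ} qualifies. The bounds imposed
there on $U(1)$ and $U'$ give (b). Uniform positivity for large $z$ and
asymptotic elasticity less than one give (c).

Set $U(0)\triangleq U(0+)$. For $y\ge0$, set
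\[
V(y)\triangleq\sup_{z>0}\,[U(z)-yz],\qquad I(y)\triangleq(U')^{-1}(y),
\]
with $I(0)\triangleq\infty$. For $y>0$ we have $U(I(y))=V(y)+yI(y)$.

\subsection{The optimization problem and the main result}
Put $\UU(c)\triangleq\nu(U(c))$, with the value $-\infty$ if the negative part
of $U(c)$ is not integrable. The primal and dual value functions are
\begin{align*}
\fU(x)&\triangleq\sup_{c\in\cA(x)}\UU(c),&&x>x_0,\\
\fV(y)&\triangleq\inf_{\QQ\in\DD}J(y,\QQ),\quad
J(y,\QQ)\triangleq\nu\big(V(yY^\QQ)\big)+y\scl{\QQ}{\EN_T},&&y>0 .
\end{align*}
The domain of $\fU$ contains $(0,\infty)$. Since $V(yY^\QQ)\ge U(1)-yY^\QQ$, the
functional $J$ is well defined, with values in $(-\infty,\infty]$.

\begin{sas}\label{finite}
$\fU(x)<\infty$ for some $x>0$.
\end{sas}

\begin{thm}\label{main}
In the market of Section \ref{model}, let $U$ be a reasonably elastic utility
random field, and let Assumption \ref{finite} hold. Then the following is true,
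with uniqueness of processes understood $\nu$-a.e.
\begin{itemize}
\item[(i)] $\fU$ is finite on $(x_0,\infty)$, and $\fV$ is finite on
$(0,\infty)$.
\item[(ii)] $\fU$ is strictly concave and strictly increasing, and $\fV$ is
convex and continuously differentiable. If $\EE_\QQ[\EN_T]$ is the same for all
$\QQ\in\MM$, then $\fU$ is continuously differentiable and $\fV$ is strictly
convex.
\item[(iii)] For $x>x_0$ and $y>0$, respectively,
\[
\fU(x)=\inf_{y>0}\,[\fV(y)+xy],\qquad \fV(y)=\sup_{x>x_0}\,[\fU(x)-xy].
\]
\item[(iv)] $\fV'(0+)=-\infty$ and
$\fV'(\infty)=\min_{\QQ\in\DD}\scl{\QQ}{\EN_T}$. The one-sided derivatives of
$\fU$ tend to $0$ at infinity.
\item[(v)] For each $y>0$ the dual problem has a solution $\hq^y$. The process
$Y^{\hq^y}$ and the number $\scl{\hq^y}{\EN_T}$ are unique.

For each $x>x_0$ there is $y>0$ with $x=-\fV'(y)$. These $y$ are exactly the
supergradients of $\fU$ at $x$, so $y=\fU'(x)$ whenever the derivative exists.
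For any of them,
\[
\hc^x\triangleq I\big(yY^{\hq^y}\big)
\]
is the unique plan $c$ with $p(c)\le x$ and $\UU(c)=\fU(x)$. It is financed by
every $x'>x$. Under {\rm(C)} it is financed by $x$, and is the unique solution
of the primal problem.
\item[(vi)] For each $y>0$,
\[
\fV'(y)=\scl{\hq^y}{\EN_T}-\nu\big(Y^{\hq^y}I(yY^{\hq^y})\big).
\]
\end{itemize}
\end{thm}

\begin{rem}\label{changes}
Apart from admitting $x\in(x_0,0]$, the statement departs from
\cite[Theorem 3.10]{KZ} in four places.
\begin{enumerate}
\item There, $\fU$ is said to be $C^1$ and $\fV$ strictly convex for every
bounded endowment. Examples \ref{exa} and \ref{exb} refute this.
\item There, the supremum in (iii) runs over $x>0$. Example \ref{exa} refutes
this.
\item There, (iv) says that $-\fV'(0+)$ and $\fU'(0+)$ are equal and lie between
the extreme values of $\scl{\QQ}{\EN_T}$, and that $\fV'(\infty)=0$. Example
\ref{exa} refutes each of these claims. Our (iv) agrees with, and sharpens,
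\cite[Lemma A.7]{KZ}.
\item There, the primal supremum is said to be attained without (C). Example
\ref{exc} refutes this.
\end{enumerate}
Example \ref{exa} also shows that the uniqueness of $Y^{\hq^y}$ must be read
$\nu$-a.e.
\end{rem}

\section{Examples}\label{examples}

All three examples satisfy the hypotheses of \cite{KZ}. We take $\mu=\delta_T$
and $U=\log$, and the endowment is paid at $T$. The variable $\xi$ has density
$2s$ on $(0,1)$, so that $\EE[1/\xi]=2$. Unless we say otherwise, $\FF_t$ is
trivial and $S$ is constant before $T$. A portfolio is then a constant $h$, with
gain $h^\top\Delta S_T$.

\begin{exam}[No trading]\label{exa}
Let $S$ be constant and $\EN_T=1+\xi$. Then $\MM$ contains every equivalent
probability, $x_0=-1$, and $\fU(x)=\EE\log(x+1+\xi)$. Since $\fU'(x_0+)=2$,
Theorem \ref{main}(iii) gives
\[
\fV(y)=y+\EE\log\xi,\qquad y\ge2 .
\]
Thus $\fV$ is not strictly convex, $\fV'(\infty)=1$, and $\fV$ differs from the
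nonincreasing function $y\mapsto\sup_{x>0}[\fU(x)-xy]$. Moreover,
$\scl{\QQ}{\EN_T}$ ranges over $[1,2]$, whereas $\fU'(0+)<1$ and
$-\fV'(0+)=\infty$.

Now let an independent fair sign $\eta$ be revealed at time $T/2$. Let $R_\pm$ be
a weak$^*$ cluster point of the measures $\PP(\,\cdot\,|\,\xi<1/n,\ \eta=\pm1)$,
and put $\QQ_\pm\triangleq(4\xi)^{-1}\PP+\frac12R_\pm\in\DD$. Then
$Y^{\QQ_\pm}_T=1/(4\xi)$ and $\scl{\QQ_\pm}{\EN_T}=5/4$, so
$J(4,\QQ_\pm)=\fV(4)$. These two dual solutions give $\{\eta=1\}$ the masses
$3/4$ and $1/4$. Their supermartingales therefore differ on $[T/2,T)$.
\end{exam}

\begin{exam}[A corner in the value function]\label{exb}
This is a variant of the example of \cite{LSZ20}, also presented in
\cite{CSW17}. Choose independently of $\xi$ among the three outcomes
\[
(\Delta S_T,\EN_T)=(1,0),\quad(\xi-1,0),\quad(2\xi-2,1),
\]
with probabilities $\frac34,\frac18,\frac18$. The increment is bounded and takes
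both signs, so $\MM\neq\emptyset$. Nonnegativity of the wealth
$w=x+\EN_T+h\Delta S_T$ forces $h\le\min\{x,(x+1)/2\}$. For $x=h=1$ the wealth
$W$ equals $2$, $\xi$ or $2\xi$, and
\[
\EE[1/W]=\tfrac34,\qquad\EE[\Delta S_T/W]=\tfrac18 .
\]
The inequality $\log w\le\log W+(w-W)/W$ now gives
\[
\fU(x)\le\EE\log W+\tfrac34(x-1)+\tfrac18\min\{x-1,\tfrac12(x-1)\},
\]
with equality at $x=1$. Both $13/16$ and $7/8$ are thus supergradients of $\fU$
at $1$.
\end{exam}

\begin{exam}[No optimal portfolio]\label{exc}
As in \cite{CWZ11,CS11}, we use a closed cone with a projection that is not
closed. Let $\EN_T=0$ and $\Delta S_T=(\eta_1,\eta_2,0)$, where $\eta_1,\eta_2$
are independent signs with $\PP(\eta_1=1)=\frac34$ and $\PP(\eta_2=1)=\frac12$.
Let
\[
\KK\triangleq\{h\in\R^3:\ h_2\ge0,\ h_3\ge0,\ h_1^2\le h_2h_3\}.
\]
The available pairs $(h_1,h_2)$ form the set $\{h_2>0\}\cup\{(0,0)\}$. The only
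maximizer of $\EE\log(x+h_1\eta_1+h_2\eta_2)$ in the plane is $(x/2,0)$. This
point lies in the closure of that set but not in the set. Hence the primal
problem has no solution, for any $x>0$.
\end{exam}

\appendix

\section{Proof of the main theorem}\label{proof}

\subsection{The dual objective as a conjugate}
Fubini's theorem fails for finitely-additive measures, but such measures do
commute with finite sums. The first lemma uses right endpoints of a partition
for one estimate and left endpoints for the other. Its first assertion replaces
the main part of the proof of \cite[Proposition 2.12]{KZ}.

\begin{lem}\label{riemann}
Let $\QQ\in\DD$ and $Y=Y^\QQ$. The linear functional
\[
\sigma(c)\triangleq\scl{\QQ}{\bar c}-\nu(Yc)
\]
on bounded progressive processes is positive. Moreover, there are progressive
sets $B_n$ with $\nu(B_n)\to1$ and $\sigma(\ind{B_n})\to0$.
\end{lem}

\begin{proof}
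Fix $n$ and put $t_i=(iT/n)\wedge T$. Partition $[0,T]$ into
$\Delta_i=[t_i,t_{i+1})$, $0\le i<n$, and $\Delta_n=\{T\}$.

For bounded $c\ge0$, the variable $f_i=\int_{\Delta_i}c\,d\mu$ is
$\FF_{t_{i+1}}$-measurable. By (R1) and $Y_t\le L_t$,
\[
\nu\Big(c\sum_{i=0}^nY_{t_{i+1}}\ind{\Delta_i}\Big)
=\sum_{i=0}^n\EE[Y_{t_{i+1}}f_i]\le\sum_{i=0}^n\scl{\QQ}{f_i}=\scl{\QQ}{\bar c}.
\]
The step processes on the left converge to $Y$ by right-continuity. Fatou's
lemma gives $\sigma(c)\ge0$.

By (R2), choose $A_i\in\FF_{t_i}$ with $\PP(A_i)\ge1-1/n$ and
$\QQ(A_i)\le m(t_i)$. The set $B_n=\bigcup_i\Delta_i\times A_i$ is progressive,
$\nu(B_n)\ge1-1/n$, and
\[
0\le\sigma(\ind{B_n})\le\sum_{i=0}^n\mu(\Delta_i)\,m(t_i)-\nu(Y\ind{B_n}).
\]
The functions $\sum_im(t_i)\ind{\Delta_i}$ converge to $m$ at $T$ and at every
continuity point of $m$, hence $\mu$-a.e. By dominated convergence and
\eqref{mass}, both terms on the right tend to $\nu(Y)$.
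\end{proof}

Apply the positivity of $\sigma$ to $c\wedge k$, use \eqref{pmax}, and let
$k\to\infty$. For every $\QQ\in\DD$ and every plan with $p(c)<\infty$, we obtain
the budget inequality
\begin{equation}\label{budget}
\nu(Y^\QQ c)\le p(c)+\scl{\QQ}{\EN_T}.
\end{equation}
Since $U(c)\le V(yY^\QQ)+yY^\QQ c$, it follows that
\begin{equation}\label{weak}
\UU(c)-yp(c)\le\fV(y),\qquad y>0 .
\end{equation}

Let $\BB$ be the convex set of plans that are bounded and bounded away from zero.
For $c\in\BB$ the process $U(c)$ is bounded, and $x_0<p(c)<\infty$.

\begin{lem}\label{conj}
For $y>0$ and $\QQ\in\DD$,
\[
J(y,\QQ)=\sup_{c\in\BB}\big[\UU(c)-y\scl{\QQ}{\bar c-\EN_T}\big].
\]
\end{lem}

\begin{proof}
Keep the notation of Lemma \ref{riemann}, and put $F(c)=\nu(U(c)-yYc)$. It
suffices to show that
\[
\sup_\BB\,(F-y\sigma)=\sup_\BB F=\nu(V(yY)).
\]
For $c\in\BB$ and $\eps>0$, let $c_n=c\ind{B_n}+\eps\ind{B_n^c}\in\BB$. Then
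$F(c_n)\to F(c)$. As $\sigma$ is positive and $\sigma(1)\le1$, we also have
$\sigma(c_n)\le\|c\|_\infty\,\sigma(\ind{B_n})+\eps$. Hence
$\sup_\BB(F-y\sigma)\ge F(c)-y\eps$. Together with $\sigma\ge0$ on $\BB$, this
proves the first equality.

Clearly $F\le\nu(V(yY))$. For $c=(I(yY)\vee k^{-1})\wedge k$, the integrand of
$F(c)$ is $\max_{1/k\le z\le k}[U(z)-yYz]$. As $k\to\infty$, it increases from
the integrable process $U(1)-yY$ to $V(yY)$. Monotone convergence gives the
second equality.
\end{proof}

\subsection{Conjugacy, finiteness and existence in the dual problem}

\begin{lem}\label{growth}
On $(x_0,\infty)$ the function $\fU$ is finite, concave and nondecreasing, and
\begin{equation}\label{static}
\fU(x)=\sup\{\UU(c):p(c)\le x\}.
\end{equation}
Moreover, $\fU(x)/x\to0$ as $x\to\infty$.
\end{lem}

\begin{proof}
Call the right-hand side of \eqref{static} $u(x)$. The function $u$ is concave
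and nondecreasing, and the constant plan $x-x_0$ shows that $u(x)>-\infty$.
Proposition \ref{hedge} gives $u(x')\le\fU(x)\le u(x)$ for $x_0<x'<x$. By
Assumption \ref{finite}, $u$ is finite at one point of $(x_0,\infty)$. By
concavity it is then finite and continuous throughout, and so $u=\fU$.

By Definition \ref{utility}(c), $z^{-\gamma}U(z)$ is positive and nonincreasing
on $[a,\infty)$. Let $x\ge1$ and $p(c)\le x$. Then
\[
U(c)\le U(c+xa)\le x^\gamma\,U(c/x+a).
\]
Since $\EN_T\ge0$, we have $p(c/x+a)\le p(c)/x+a\le1+a$. Therefore
$\fU(x)\le x^\gamma\,\fU(1+a)$.
\end{proof}

Reasonable elasticity will not be used again.

\begin{prop}\label{dual}
For every $y>0$ the dual problem has a solution, and
\[
\fV(y)=\sup_{x>x_0}\,[\fU(x)-xy]\in\R .
\]
\end{prop}

\begin{proof}
By Lemma \ref{conj}, $J(y,\cdot)$ is a supremum of weak$^*$ continuous functions.
It therefore attains its minimum on the compact set $\DD$.

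Fan's minimax theorem \cite[Theorem 2]{F53} states that $\min\sup=\sup\min$ for
a real function on the product of a compact convex set and a convex set, if it is
convex and lower semicontinuous in the first variable and concave in the second.
We apply it on $\DD\times\BB$ to the expression in Lemma \ref{conj}. By
\eqref{pmax}, \eqref{static} and \eqref{weak},
\[
\fV(y)=\sup_{c\in\BB}\,[\UU(c)-yp(c)]\le\sup_{x>x_0}\,[\fU(x)-xy]\le\fV(y).
\]
The last supremum is finite by Lemma \ref{growth}.
\end{proof}

Extend $\fU$ to a closed concave function on $\R$, by $\fU(x_0)=\fU(x_0+)$ and
$\fU=-\infty$ to the left of $x_0$. By Proposition \ref{dual}, $\fV$ is finite
and convex on $(0,\infty)$, so it has a subgradient at every point. The equality
case of Fenchel's inequality \cite[Theorem 23.5]{R70} says that, for $x\in\R$
and $y>0$,
\begin{equation}\label{subgrad}
-x\in\partial\fV(y)\iff\fU(x)=\fV(y)+xy\iff y\in\partial\fU(x).
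\end{equation}
Here $\partial\fU$ denotes the superdifferential. Any such $x$ satisfies
$x\ge x_0$.

\subsection{The primal solution and the derivative of $\fV$}

\begin{prop}\label{gap}
Let $y>0$ and $-x\in\partial\fV(y)$. Let $\QQ$ solve the dual problem at $y$, and
put $Y=Y^\QQ$ and $\hc=I(yY)$. Then $Y>0$ $\nu$-a.e., and
\begin{equation}\label{key}
\UU(\hc)=\fU(x),\qquad x=p(\hc)=\nu(Y\hc)-\scl{\QQ}{\EN_T}.
\end{equation}
\end{prop}

\begin{proof}
By \eqref{static}, choose plans $c_n$ with $p(c_n)\le x+1/n$ and
$\UU(c_n)\ge\fU(x)-1/n$. The process $V(yY)$ is integrable, so we may consider
the Fenchel gap
\[
G(z)\triangleq V(yY)+yYz-U(z)\ge0 .
\]
By \eqref{budget} and \eqref{subgrad},
\[
\nu(G(c_n))\le\fV(y)+yp(c_n)-\UU(c_n)\le(1+y)/n .
\]
Pass to a subsequence along which $G(c_n)\to0$ a.e. For fixed $(t,\omega)$, the
nonnegative function $G$ decreases strictly to the left of $\hc$ and increases
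strictly to the right of it. This includes the case $Y=0$, where $\hc=\infty$.
Thus $G$ is bounded away from zero outside each neighborhood of $\hc$ in
$[0,\infty]$, and consequently $c_n\to\hc$ a.e. By \eqref{pfatou},
\[
p(\hc)\le x .
\]
In particular $\hc<\infty$, that is, $Y>0$ a.e. Hence $U(\hc)=V(yY)+yY\hc$, which
is integrable by \eqref{budget}.

Next we check that no utility is lost in the limit. Let $\eps>0$, and let $Z$ be
the supermartingale of a dual solution at $\eps$. The processes
$U(c_n)-\eps Zc_n$ are bounded above by the integrable process $V(\eps Z)$. By
\eqref{budget} and Fatou's lemma,
\[
\fU(x)-\eps\big(x+\|\EN_T\|_\infty\big)
\le\limsup_n\nu\big(U(c_n)-\eps Zc_n\big)\le\UU(\hc).
\]
Let $\eps\downarrow0$ and use \eqref{budget} once more:
\[
\fU(x)\le\UU(\hc)=\fV(y)+y\big[\nu(Y\hc)-\scl{\QQ}{\EN_T}\big]
\le\fV(y)+yp(\hc)\le\fV(y)+xy .
\]
The two ends are equal by \eqref{subgrad}, and \eqref{key} follows.
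\end{proof}

\subsection{Proof of Theorem \ref{main}}
Part (i) and the second formula in (iii) are contained in Lemma \ref{growth} and
Proposition \ref{dual}. For each $y>0$, fix a dual solution $\hq^y$ and write
$c^y=I(yY^{\hq^y})$.

\smallskip\noindent\emph{Part} (vi).
By \eqref{key}, every subgradient of $\fV$ at $y$ equals
$\scl{\hq^y}{\EN_T}-\nu(Y^{\hq^y}c^y)$. The convex function $\fV$ is therefore
differentiable, hence $C^1$, and (vi) holds. The function
\[
x(y)\triangleq-\fV'(y)=p(c^y)\ge x_0
\]
is continuous and nonincreasing.

\smallskip\noindent\emph{Part} (iv).
By \eqref{mass}, $\nu(yY^{\hq^y})\le y$. Along some sequence $y\downarrow0$ we
thus have $yY^{\hq^y}\to0$, and so $c^y\to\infty$, a.e. Now \eqref{pfatou} gives
$x(0+)=\infty$. For each $x>x_0$, the bound $\fV(y)\ge\fU(x)-xy$ gives
$\fV'(\infty)=\lim_{y\to\infty}\fV(y)/y\ge-x$. Hence $x(\infty)=x_0$. The claim
about $\fU$ follows from concavity and $\fU(x)/x\to0$.

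\smallskip\noindent\emph{Part} (iii) \emph{and the first sentence of} (ii).
By (iv) and continuity, each $x>x_0$ equals $x(y)$ for some $y>0$. For this $y$,
\eqref{subgrad} gives $\fU(x)=\fV(y)+xy$, which completes (iii). It also shows
that $x$ is the only maximizer of $z\mapsto\fU(z)-zy$. Thus $\fU$ is affine on no
interval, so it is strictly concave. Being nondecreasing, it is also strictly
increasing.

\smallskip\noindent\emph{Part} (v).
The supergradients of $\fU$ at $x>x_0$ are positive. By \eqref{subgrad}, they are
the solutions of $x(y)=x$.

By \eqref{weak} and \eqref{key}, $c^y$ maximizes $\UU-yp$ over plans of finite
price, with value $\fV(y)$. This functional is strictly concave where it is
finite, so it has no other maximizer. Hence $c^y$ does not depend on the choice
of $\hq^y$. Neither does $Y^{\hq^y}=U'(c^y)/y$, nor, by (vi), does
$\scl{\hq^y}{\EN_T}$.

Let $x=x(y)>x_0$. By \eqref{key}, the plan $c=c^y$ satisfies $p(c)\le x$ and
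$\UU(c)=\fU(x)$. Any plan with these two properties maximizes $\UU-yp$, and so
equals $c^y$. The claims about financing follow from Proposition \ref{hedge}.

\smallskip\noindent\emph{The second sentence of} (ii).
In this case $\scl{\QQ}{\EN_T}=-x_0$ on $\DD$, and \eqref{key} becomes
\[
y\,(x(y)-x_0)=\nu\big(c^yU'(c^y)\big)>0 .
\]
So $x(y)>x_0$. By (v), $x(y)$ determines $c^y$, and by this identity it then
determines $y$. Therefore $\fV'$ is injective and $\fV$ is strictly convex. Also,
$\fU$ has a single supergradient at each $x>x_0$, so it is $C^1$. \qed

\section{Hedging without the closedness condition}\label{cones}

It remains to prove the first implication of Proposition \ref{hedge} when (C)
fails. Czichowsky and Schweizer \cite[Lemma 5.3 and Theorem 4.5]{CS11} construct
a predictable process $\Pi$ of orthogonal projections of $\R^d$ with the
following properties.
\begin{itemize}
\item[(P1)] If $H$ is $S$-integrable, $H'$ is predictable and $\Pi H'=\Pi H$,
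then $H'$ is $S$-integrable and $H'\cdot S=H\cdot S$.
\item[(P2)] If $\Gamma$ is a predictable closed-valued correspondence containing
$0$, and $\Pi\Gamma$ is closed-valued, then the integrals of $\Gamma$-valued
integrands form a closed set in the semimartingale topology.
\end{itemize}
Let $\bar\cS$ consist of the processes in the closure of $\cS$ that are locally
bounded below.

\begin{lem}\label{perturb}
Each $X\in\bar\cS$ is a stochastic integral with respect to $S$, and there is a
process $Z>0$ such that $X+\eps(Z-1)\in\cS$ for every $\eps>0$.
\end{lem}

\begin{proof}
Let $X^n=H^n\cdot S\in\cS$ converge to $X$, with $H^n$ taking values in $\KK$.
Let $\Gamma(t,\omega)\subseteq\Pi\KK$ be the convex cone generated by the vectors
$\Pi H^n(t,\omega)$, $n\ge1$. Its closure $\bar\Gamma$ is predictable and
satisfies $\Pi\bar\Gamma=\bar\Gamma$. By (P1) and (P2), $X=H\cdot S$ for some
$\bar\Gamma$-valued $H$.

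Since $X^n$ is locally bounded below and $X^n_-$ is predictable, there is a
finite predictable process $b^n\ge1+|H^n|$ with $\Delta X^n\ge-b^n$. Put
\[
g\triangleq\sum_{n\ge1}2^{-n-1}\,\Pi H^n/b^n .
\]
Then $g$ is bounded and predictable, and $\Delta(g\cdot S)\ge-\frac12$. The
stochastic exponential $Z$ of $g\cdot S$ thus satisfies $Z>0$ and $Z_->0$.

Fix $(t,\omega)$. Finitely many of the vectors $\Pi H^n$ span the linear hull of
$\Gamma$, so a sufficiently long partial sum of $g$ lies in the relative interior
$\operatorname{ri}\Gamma$. The remainder of the series lies in $\bar\Gamma$, and
$\operatorname{ri}\Gamma+\bar\Gamma\subseteq\operatorname{ri}\Gamma$. Hence
\[
H+\eps Z_-g\in\operatorname{ri}\Gamma\subseteq\Pi\KK .
\]
The predictable correspondence $\{h\in\KK:\Pi h=H+\eps Z_-g\}$ therefore has
nonempty closed values, and so has a predictable selector $H'$. By (P1),
$H'\cdot S=X+\eps(Z-1)$.
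\end{proof}

The cone $\bar\cS$ inherits (a) of Theorem \ref{FK} from $\cS$, and satisfies (b)
by construction. Let $\QQ\in\MM$, and let $X\in\bar\cS$ be bounded below. The
processes $X+\eps(Z-1)$, $0<\eps\le1$, are $\QQ$-supermartingales with a common
lower bound. By Fatou's lemma, $X$ is a $\QQ$-supermartingale too. Localization
now gives $\MM(\bar\cS)=\MM$.

Suppose that $\eps\triangleq x-p(c)>0$. Theorem \ref{FK} provides $X\in\bar\cS$,
bounded below, with $p(c)+X_T\ge\bar c-\EN_T$. By Lemma \ref{perturb},
$X+\eps(Z-1)$ is the gains process of an admissible portfolio. It dominates
$X-\eps$, so $c\in\cA(x)$. \qed

\end{document}
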